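# Functional Factor Regression with Hidden Confounders: Identification and Root-T Inference without External Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-regressor functional factor regression of Otto and Winter (2025) when an unknown finite number of unobserved variables moves both the regressor and the response curve. If the loadings are in general position, second moments separate the directions in which the regressor acts from those that are merely confounded. This opens two routes to the slope surface. The first uses lags as instruments, under an orthogonality and a rank condition. The second uses no lags and requires exogeneity given the confounders. For it we derive the sharp identified set, which is a single point for almost every choice of confounder loadings if the regressor remainder and the error are infinite-dimensional. Under mixing, moment and path smoothness conditions, both routes give a root-$T$ functional central limit theorem and simultaneous confidence bands. The second also needs independent errors and a pervasiveness exponent $\kappa>1/2$, which almost every loading has. This threshold is sharp: for independent Gaussian data the minimax rate is $T^{-\min(\kappa,1/2)}$.

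## 1 Introduction

A regression of one curve on another is usually run to learn an effect, for example how demand at one hour moves the electricity price at another. Weather, fuel costs and the business cycle shift both curves, and not all such variables are recorded. The fitted surface then mixes the effect with their influence.

The usual remedy is an instrument (Florens and Van Bellegem, 2015; Benatia et al., 2017; Seong and Seo, 2021). To identify an unrestricted slope, the instrument must be infinite-dimensional, and estimation is ill-posed. Seo (2026) develops tests that tolerate weak instruments but still need valid ones. Lagged regressors deal with serially uncorrelated measurement error (Chen et al., 2022), but a persistent omitted variable invalidates them.

For exogenous regressors, Otto and Winter (2025) obtain root-$T$ inference by splitting the regressor into finitely many factors and a remainder without predictive power. They list endogeneity as an open problem. We show that their structure contains enough information to remove omitted variable bias, without an external instrument and without knowing how many variables were omitted.

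The starting point is a geometric fact. Under confounding, the range $R$ of the cross-covariance operator contains both the factor loadings and the confounder loadings. The covariance operator $\Gamma$ of the regressor keeps the former inside $R$ and, for loadings in general position, moves the latter out of it. The factor space is therefore
$$S=\{x\in R:\Gamma x\in R\},$$
and the rest of $R$ measures the confounders with error. Four results follow.

1. Under an orthogonality and a rank condition, lags of the response or of the projected regressor identify the slope. The confounders may be persistent (Theorem 1).
2. If the regressor is exogenous given the confounders, we find the exact set of slopes compatible with the contemporaneous second moments. With finite-dimensional data and a nonsingular error covariance, it contains a segment whenever the factors are confounded. With an infinite-dimensional remainder and error, it is a point for almost every choice of loadings (Theorem 2 and Lemma 2).
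3. Under mixing, moment and smoothness conditions, both routes give estimators that are asymptotically Gaussian in the supremum norm at rate $\sqrt T$. The second route needs independent errors and sufficiently pervasive confounders (Theorem 4).
4. For independent Gaussian data we determine the minimax rate, which shows that the pervasiveness threshold cannot be lowered (Theorem 5).

Hidden confounding has been studied extensively for vector data. Bing et al. (2022) identify a multivariate slope through orthogonality to the confounders' response loadings, and Ćevid et al. (2020) combine a sparse slope with dense confounding. We impose neither restriction. Janzing and Schölkopf (2018) detect confounding from the alignment of a regression vector with the covariance spectrum. Wang and Blei (2019) propose to recover a confounder from many causes. D'Amour (2019) shows that this does not by itself identify their effects, and here the factor structure supplies the missing restriction. That structure is an invariant subspace condition of the kind used by Cook et al. (2013).

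Once $S$ is known, our first route is the linear proxy argument of Miao et al. (2018), who need the proxies to be designated in advance. Our identified set is an operator analogue of the errors-in-variables bounds of Klepper and Leamer (1984). The pervasiveness condition adapts Chamberlain and Rothschild (1983), and the use of many controls follows the spirit of Cattaneo et al. (2018).

**Notations.** Let $H=L^2([a,b])$, and let $H^1$ be the Sobolev space of functions with a square-integrable derivative. We write $(x\otimes y)v=\langle y,v\rangle x$. For an operator $M$, the adjoint is $M^*$, the range is $\operatorname{Im}M$, the Moore–Penrose inverse is $M^+$, and the Hilbert–Schmidt norm is $\|M\|_{\mathcal S}$. The columns of $M:\mathbb R^k\to H$ are the images of the unit vectors. The supremum norm of a kernel is $\|\cdot\|_\infty$.

## 2 The endogeneity problem

We observe centered curves $(X_t,Y_t)$, $t=1,\dots,T$, generated by
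$$Y_t=BX_t+\Delta h_t+u_t,\qquad X_t=\Psi F_t+Ah_t+\varepsilon_t.\tag{1}$$
The target is the slope operator $B$, with kernel $\beta(r,s)$. There are $K\ge1$ factors $F_t$ and $q\ge0$ confounders $h_t$, and both numbers are unknown. The columns of $\Psi:\mathbb R^K\to H$ are orthonormal, and $A,\Delta:\mathbb R^q\to H$ hold the confounder loadings.

Let $S=\operatorname{Im}\Psi$, $\Pi=\Psi\Psi^*$ and $p_t=(F_t',h_t')'$. The covariance operators of $X_t,Y_t,\varepsilon_t,u_t$ are $\Gamma,\Gamma_Y,\Gamma_\varepsilon,\Sigma$, and $C=E[X_t\otimes Y_t]$.

**Assumption 1 (Factor structure).** *The process $(p_t,\varepsilon_t,u_t)$ is strictly stationary with mean zero, finite second moments and $E[h_th_t']=I_q$. Moreover,*

*(a) $B=B\Pi$ and $\Pi\varepsilon_t=0$;*

*(b) $\varepsilon_t$ is uncorrelated with $(p_t,u_t)$.*

**Assumption 2 (General position).**

*(a) The $K+2q$ columns of $\Psi$, $A$ and $\Gamma_\varepsilon A$ are linearly independent.*

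*(b) The $K+q$ functions $E[p_{it}Y_t]$ are linearly independent.*

For $q=0$ and an exogenous error, this is the single-regressor model of Otto and Winter. Assumption 1(a) states the representation on which their estimator rests, and Assumption 2(b) extends their predictiveness condition to the confounders. Assumption 2(a) excludes confounders that imitate a factor, such as one whose loading lies in $S$ or is an eigenfunction of $\Gamma_\varepsilon$. The size of the confounding is unrestricted.

The factor estimator targets the population regression of $Y_t$ on the projection of $X_t$ onto $\operatorname{Im}C$. By Lemma 1 below, that regression has rank $K+q$. It differs from $B$ whenever a confounder is present.

## 3 Functional factor regression with confounders

### 3.1 Separating factors from confounders

Let $P=CC^+$ be the projection onto $R=\operatorname{Im}C$, and define
$$N=(I-P)\Gamma P.$$

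**Lemma 1.** *Under Assumption 1:*

*(a) Assumption 2 holds if and only if $\operatorname{rank}C=K+q$ and $\operatorname{rank}N=q$.*

*(b) In that case $R=S+\operatorname{Im}A$, $S=\{x\in R:\Gamma x\in R\}$ and $\Pi=P-N^+N$.*

Thus $(\Gamma,C)$ identifies $K$, $q$ and $S$. The curve $(P-\Pi)X_t$ has no effect on $Y_t$ and measures $h_t$. Including it as a control does not suffice, because $\varepsilon_t$ contaminates it. We now remove this contamination in two ways.

### 3.2 Identification with lags

Choose finite sets of lags $\mathcal K_X\subset\{0,1,\dots\}$ and $\mathcal K_Y\subset\{1,2,\dots\}$. Let $Z_t$ stack $\Pi X_{t-k}$ for $k\in\mathcal K_X$ and $Y_{t-k}$ for $k\in\mathcal K_Y$. Put
$$M_X=E[PX_t\otimes Z_t],\qquad M_Y=E[Y_t\otimes Z_t].$$

**Assumption 3 (Lags).** *$(u_t,\varepsilon_t)$ is uncorrelated with $Z_t$, and $S\subset\operatorname{Im}M_X$.*

**Theorem 1 (Identification I).** *Under Assumptions 1–3, $B=M_YM_X^+\Pi$.*

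The variables in $Z_t$ may be correlated with the structural error $\Delta h_t+u_t$, so they need not be valid instruments for (1). Two cases illustrate Assumption 3. In both, $\varepsilon_t$ has arbitrary dynamics and is uncorrelated with $(p_t,u_t)$ at all leads and lags.

- **Unpredictable errors.** Let $u_t$ be uncorrelated with $Y_{t-1}$, and take $Z_t=Y_{t-1}$. Assumption 3 holds if the functions $E[p_{it}Y_{t-1}]$ are linearly independent. The error may be correlated with current and future factors and confounders.
- **Serially correlated errors.** Let $K=q=1$, let the processes $F_t,h_t,u_t$ be mutually uncorrelated, and let $\Pi A\neq0$. Take $Z_t=(\Pi X_t,\Pi X_{t-1})$. With autocovariances $\gamma_F,\gamma_h$, the range of $M_X$ is spanned by $\gamma_F(k)\Psi+\gamma_h(k)(\Psi^*A)A$ for $k=0,1$. Assumption 3 holds if $F_t$ and $h_t$ have different first-order autocorrelations.

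### 3.3 Identification without lags

Lags carry no information when the data are independent over time. We therefore ask what $(\Gamma,C,\Gamma_Y)$ reveals alone.

**Assumption 4 (Exogeneity given the confounders).** *$u_t$ is uncorrelated with $p_t$.*

Let $\Lambda$ be the covariance operator of the projection of $Y_t$ onto the closed linear span of the variables $\langle X_t,w\rangle$, $w\in H$. Define
$$J=C^+\Pi,\qquad \mathcal D=\{v\in H:Cv\in\Gamma S\}^\perp .$$
All three objects are determined by $(\Gamma,C,\Gamma_Y)$. For $\rho>0$, we also define
$$\omega(\rho)=\min_{w:\mathbb R^q\to H}\Big\{E\|h_t-w^*X_t\|^2+\rho\|w\|_{\mathcal S}^2\Big\},\qquad d(\rho)=\operatorname{tr}\,\Gamma(\Gamma+\rho)^{-1}.$$
Thus $\omega(\rho)$ is the error with which the confounders can be read off the regressor using $d(\rho)$ effective dimensions.

**Theorem 2 (Identification II).** *Let Assumptions 1, 2 and 4 hold.*

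*(a) Consider all models, with any $K$ and $q$, that satisfy these assumptions and generate $(\Gamma,C,\Gamma_Y)$. Their slopes form exactly the set*
$$\mathcal I=\big\{(\Lambda+\Theta)J:\ 0\le\Theta\le\Gamma_Y-\Lambda,\ \operatorname{Im}\Theta\subset\mathcal D\big\}.$$

*(b) If $\omega(\rho)\to0$ as $\rho\to0$, then $B=\Lambda J$. If also $\operatorname{Im}\Delta\cap\operatorname{Im}\Sigma^{1/2}=\{0\}$, then $\mathcal I=\{B\}$.*

*(c) If $\operatorname{Im}\Delta\subset\operatorname{Im}\Sigma^{1/2}$ and $\Pi X_t$ is correlated with $h_t$, then $\mathcal I$ contains a nondegenerate segment.*

For independent Gaussian data, $\mathcal I$ is the identified set given the entire distribution. The proof works in any separable Hilbert space. In finite dimensions, a nonsingular $\Sigma$ always satisfies the range condition in (c). In infinite dimensions, (b) is the typical case.

**Lemma 2.** *Fix $B$, $\Psi$ and a process $(p_t,\varepsilon_t,u_t)$ satisfying Assumption 1. Let $\Gamma_\varepsilon$ and $\Sigma$ have infinite rank, and let $\operatorname{Var}(p_t)$ be nonsingular. Suppose that the $K$ coefficient functions of $F_t$ in the projection of $B\Psi F_t+u_t$ on $p_t$ are linearly independent.*

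*Take any $A_0,\Delta_0$. Obtain $A,\Delta$ by adding independent $\mathcal N(0,\Gamma_\varepsilon)$ curves to the columns of $A_0$ and independent $\mathcal N(0,\Sigma)$ curves to those of $\Delta_0$. Then, for almost every draw, Assumption 2 holds,*
$$\sup_{\rho>0}\omega(\rho)d(\rho)<\infty,\qquad\text{and}\qquad\operatorname{Im}\Delta\cap\operatorname{Im}\Sigma^{1/2}=\{0\}.$$

Under Assumption 4, the condition on the coefficient functions says that $B$ has rank $K$. Since $A_0$ and $\Delta_0$ are arbitrary, the conclusions hold on a prevalent set of loadings in the sense of Hunt et al. (1992). This is what we mean by "almost every". The perturbations have the covariances of $\varepsilon_t$ and $u_t$, so the loadings need not be rougher than the data.

## 4 Estimation

**Assumption 5 (Estimation).** *For some $\nu>4$, the curves $X_t,Y_t,u_t$ lie in $H^1$, with norms that have finite $\nu$-th moments. The process $(X_t,Y_t,u_t)$ is $\alpha$-mixing with $\sum_j\alpha_j^{1-4/\nu}<\infty$.*

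### 4.1 Primitives and number of factors

Let $\widehat\Gamma,\widehat\Gamma_Y,\widehat C$ be the sample second moments. For a compact operator $M$, let $M^\dagger$ be its pseudo-inverse after all singular values below $T^{-1/4}$ are set to zero. Define
$$\widehat P=\widehat C\widehat C^\dagger,\qquad \widehat N=(I-\widehat P)\widehat\Gamma\widehat P,\qquad \widehat\Pi=\widehat P-\widehat N^\dagger\widehat N,$$
and put $\widehat K=\operatorname{rank}\widehat\Pi$ and $\widehat q=\operatorname{rank}\widehat N^\dagger$.

**Theorem 3 (Primitives).** *Under Assumptions 1, 2 and 5, $\Pr(\widehat K=K,\ \widehat q=q)\to1$ and $\|\widehat\Pi-\Pi\|_{\mathcal S}=\mathcal O_P(T^{-1/2})$.*

### 4.2 Slope estimators

Let $\widehat M_X,\widehat M_Y$ be the sample versions of $M_X,M_Y$, with $\widehat P,\widehat\Pi$ in place of $P,\Pi$. The *lag estimator* is
$$\widehat B_L=\widehat M_Y\widehat M_X^\dagger\widehat\Pi.$$

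For the second route, regress $Y_t$ on the first $m$ sample principal component scores of $X_t$, and call the residuals $\widehat u_t$. Formally, we project out $m$ leading eigenvectors of the matrix $(\langle X_s,X_t\rangle)_{s,t\le T}$. The *residual estimator* is
$$\widehat B_R=(\widehat\Gamma_Y-\widehat\Sigma)\widehat C^\dagger\widehat\Pi,\qquad \widehat\Sigma=\frac1{T-m}\sum_{t=1}^T\widehat u_t\otimes\widehat u_t.$$
Only the residual covariance of this large regression is used. That is why $m$ may be almost of order $T$, with no condition on eigenvalue decay or spacing.

**Assumption 6 (Pervasiveness).**

*(a) The $u_t$ are i.i.d. and independent of the process $(p_t,\varepsilon_t)$.*

*(b) $\Gamma$ has infinite rank, and $\omega(\rho)\le c\,d(\rho)^{-\kappa}$ for some $\kappa\in(0,1]$, some $c<\infty$ and all $\rho>0$.*

In the setting of Lemma 2, almost every loading satisfies (b) with $\kappa=1$.

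**Theorem 4 (Functional central limit theorem).** *Let Assumptions 1, 2 and 5 hold, and let $\widehat\beta_L,\widehat\beta_R$ be the kernels of the two estimators.*

*(a) Under Assumption 3, $\sqrt T(\widehat\beta_L-\beta)$ converges weakly in $C([a,b]^2)$ to a centered Gaussian process.*

*(b) Under Assumption 6, if $m\to\infty$ and $m\le T/2$, then*
$$\|\widehat\beta_R-\beta\|_\infty=\mathcal O_P(T^{-1/2}+m^{-\kappa}).$$
*If $\kappa>1/2$ and $m=\lfloor T/\log T\rfloor$, then $\sqrt T(\widehat\beta_R-\beta)$ converges weakly in $C([a,b]^2)$ to a centered Gaussian process.*

*(c) Let $\widehat\beta$ be either asymptotically Gaussian estimator, and suppose that its limit is not identically zero. Let $\widehat\beta_{n,i}$ be the same estimator computed from observations $i,\dots,i+n-1$, where $n\to\infty$ and $n/T\to0$. For $\alpha\in(0,1)$, let $\widehat c$ be the empirical $(1-\alpha)$-quantile of $\sqrt n\|\widehat\beta_{n,i}-\widehat\beta\|_\infty$ over $i$. Then*
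$$\Pr\big(|\widehat\beta(r,s)-\beta(r,s)|\le\widehat c/\sqrt T\ \text{ for all }r,s\big)\to1-\alpha.$$

### 4.3 Optimal rate

Let $\mathcal P(\kappa,c)$ consist of the i.i.d. Gaussian models with $K=q=1$ that satisfy Assumptions 1, 2 and 6, with constants $\kappa$ and $c$, and the following bounds:

- the squared $H^1$ norms of $B\Psi$ and $\Delta$, and the expected squared $H^1$ norms of $X_t$ and $Y_t$, are at most $c$;
- the nonzero singular values of $C$ and $N$ are at least $1/c$.

By Theorem 2(b), the slope is point identified within this class.

**Theorem 5 (Minimax rate).** *Let $\kappa\in(0,1]$, let $c$ be sufficiently large, and put $r_T=T^{-\min(\kappa,1/2)}$.*

*(a) With $m=\lfloor T/2\rfloor$, $\|\widehat\beta_R-\beta\|_\infty=\mathcal O_P(r_T)$ uniformly over $\mathcal P(\kappa,c)$.*

*(b) For some $\eta>0$, with the infimum taken over all estimators,*
$$\liminf_{T\to\infty}\ \inf_{\widetilde B}\ \sup_{\mathcal P(\kappa,c)}\Pr\big(\|\widetilde B-B\|_{\mathcal S}\ge\eta r_T\big)>0.$$

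*(c) Let $\kappa<1/2$. There is a subclass in which $S$ and the covariance of $(I-\Pi)X_t$ are fixed and known, the latter with eigenvalues $j^{-4}$, $j\ge2$, and on which (b) holds with $T^{-2\kappa/(1+2\kappa)}$ in place of $r_T$.*

Hence uniform root-$T$ estimation over $\mathcal P(\kappa,c)$ is possible exactly when $\kappa\ge1/2$. Part (c) shows that a known and regular spectrum does not move this threshold.

### 4.4 Practical implementation

**Step 1: Find the predictive space.** Compute $\widehat P$ from the singular value decomposition of $\widehat C$.

**Step 2: Split it.** Compute $\widehat N$. Its retained right singular functions span the confounded directions, and their complement in $\operatorname{Im}\widehat P$ is the factor space.

**Step 3: Estimate the slope.** Use $\widehat B_L$ under Assumption 3, or $\widehat B_R$ under Assumption 6.

**Step 4: Construct the band.** Repeat Steps 1–3 on blocks of consecutive observations and apply Theorem 4(c).

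## 5 Conclusion

The factor structure that makes a functional regression well-posed can also identify it under hidden confounding. For loadings in general position, second moments separate factors from confounders. Suitable lags, or sufficiently pervasive confounders together with independent errors, then yield root-$T$ inference on the whole slope surface.

The results treat Assumption 1(a) as exact, and the coverage of the bands is pointwise in the data generating process. Inference near a failure of general position, models with lagged responses among the regressors, and finite-sample performance remain to be studied.

## A Appendix

### A.1 Proof of Lemma 1

Since $B\varepsilon_t=B\Pi\varepsilon_t=0$,
$$Y_t=B\Psi F_t+(BA+\Delta)h_t+u_t,\tag{2}$$
which is uncorrelated with $\varepsilon_t$. Therefore
$$C=(\Psi,A)E[p_t\otimes Y_t],\qquad \Gamma=(\Psi,A)\operatorname{Var}(p_t)(\Psi,A)^*+\Gamma_\varepsilon.\tag{3}$$
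So $\operatorname{rank}C=K+q$ if and only if $(\Psi,A)$ is injective and Assumption 2(b) holds. In that case $R=\operatorname{Im}(\Psi,A)$. Because $\Gamma_\varepsilon\Psi=0$,
$$N(\Psi x+Ay)=(I-P)\Gamma_\varepsilon Ay.$$
Hence $\operatorname{rank}N=q$ if and only if $(I-P)\Gamma_\varepsilon A$ is injective. Together with the injectivity of $(\Psi,A)$, this is Assumption 2(a).

Under these conditions $\ker N=S\oplus R^\perp$. Thus $N^+N$ projects onto $R\ominus S$, which proves (b). ∎

### A.2 Proof of Theorem 1

The operator $A_2=(I-\Pi)A$ is injective with range $R\ominus S$. Its pseudo-inverse vanishes on $S$ and on $R^\perp$, so $A_2^+X_t=h_t+A_2^+\varepsilon_t$. With $\bar B=B+\Delta A_2^+$, we have $\bar BP=\bar B$, $\bar B\Pi=B$ and
$$Y_t=\bar BPX_t+u_t-\Delta A_2^+\varepsilon_t.$$
Assumption 3 gives $M_Y=\bar BM_X$ and $M_XM_X^+\Pi=\Pi$. Therefore $M_YM_X^+\Pi=\bar B\Pi=B$. ∎

### A.3 Proof of Theorem 2

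We drop the time index. Replacing $F$ by $F-E[Fh']h$ and $A$ by $A+\Psi E[Fh']$ preserves $X,Y,B,\Delta$ and, by Lemma 1(a), the assumptions. We may thus take $E[Fh']=0$. Assumption 2(b) implies $\operatorname{Var}(F)>0$.

**Part (a), inclusion.** Let $x\in H$ and $v=Jx$, so that $Cv=\Pi x\in S$. By (3) and the injectivity of $(\Psi,A)$, we have $E[h\langle Y,v\rangle]=0$. Multiplying the first equation in (1) by $\langle Y,v\rangle$ and taking expectations gives $\Gamma_Yv=Bx+\Sigma v$. Hence
$$B=(\Gamma_Y-\Sigma)J.\tag{4}$$
Let $\Omega$ be the covariance of the residual from projecting $h$ on $X$. Then
$$\Gamma_Y-\Lambda=\Sigma+\Delta\Omega\Delta^*.\tag{5}$$
So $B=(\Lambda+\Theta)J$ with $\Theta=\Delta\Omega\Delta^*$ and $0\le\Theta\le\Gamma_Y-\Lambda$. Next,
$$C=\Gamma B^*+A\Delta^*,\qquad \Gamma\Psi=\Psi\operatorname{Var}(F)+AA^*\Psi.\tag{6}$$
The second identity shows that $\Gamma S\cap\operatorname{Im}A=\{0\}$. As $\operatorname{Im}B^*\subset S$, the first shows that $Cv\in\Gamma S$ if and only if $\Delta^*v=0$. Thus $\mathcal D=\operatorname{Im}\Delta$ and $B\in\mathcal I$. The argument applies to every compatible model, and $\mathcal I$ depends only on the second moments.

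**Part (a), sharpness.** The case $q=0$ is trivial. Otherwise, put
$$f=\Psi^*X,\qquad W=(I-\Pi)X=A_2h+\varepsilon.$$
The projection of $h$ on $W$ has a nonsingular covariance, because $E[Wh']=A_2$ is injective. Let $g$ be this projection, standardized to have covariance $I_q$. Since $F$ is uncorrelated with $W$, the projection of $f$ on $W$ equals $Gg$ for some matrix $G$. The residual $\tilde f=f-Gg$ has covariance $V\ge\operatorname{Var}(F)>0$.

The projection of $h$ on $X$ is linear in $(g,\tilde f)$. We can therefore write
$$W=A^\circ g+\varepsilon^\circ,\qquad f=Gg+\tilde f,\qquad Y=b^\circ f+\Delta^\circ g+u^\circ,\tag{7}$$
where $g,\varepsilon^\circ,\tilde f,u^\circ$ are mutually uncorrelated, $\operatorname{Var}(u^\circ)=\Gamma_Y-\Lambda$ and $\operatorname{Im}\Delta^\circ\subset\operatorname{Im}\Delta$. Since $\operatorname{rank}C=K+q$, the map $\Delta^\circ$ is injective, and so $\operatorname{Im}\Delta^\circ=\mathcal D$.

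Any admissible $\Theta$ thus equals $\Delta^\circ\Xi\Delta^{\circ*}$ for a matrix $\Xi\ge0$. Take independent centered Gaussian elements $g,\varepsilon^\circ,\tilde f,\zeta,\bar u$. The first three have the same covariances as above, and the last two have covariances $\Xi$ and $\Gamma_Y-\Lambda-\Theta$. Set $u^\circ=\Delta^\circ\zeta+\bar u$, and define $X=\Psi f+W$ and $Y$ by (7). The second moments of $(X,Y)$ are unchanged.

Let $U=I_q+\Xi G'V^{-1}G$. It is invertible, since a product of two positive semidefinite matrices has nonnegative eigenvalues. Define
$$\bar h=g+\Xi G'V^{-1}f+\zeta=Ug+\Xi G'V^{-1}\tilde f+\zeta,\qquad \bar B=(b^\circ-\Delta^\circ\Xi G'V^{-1})\Psi^*.$$
Then $Y=\bar BX+\Delta^\circ\bar h+\bar u$, and $\bar u$ is independent of $(X,\bar h)$. Direct calculation gives
$$\operatorname{Var}(\bar h)=U(U'+\Xi)\ge UU'>0,\qquad E[f\bar h']=G(U'+\Xi).$$
The residual from projecting $f$ on $\bar h$ is therefore $\bar F=f-GU^{-1}\bar h$, and
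$$E[\bar Fg']=G-GU^{-1}U=0.$$
Hence $\bar F$ is uncorrelated with $W$, and so with the residual $\bar\varepsilon$ from projecting $W$ on $\bar h$.

After standardizing $\bar h$, independent copies of $(\bar F,\bar h,\bar\varepsilon,\bar u)$ form a model that satisfies Assumptions 1 and 4. Assumption 2 holds by Lemma 1(a), because $C$ and $N$ are unchanged. Applying (4) to this model yields $\bar B=(\Lambda+\Theta)J$.

**Part (b).** If $\omega(\rho)\to0$, then $\Omega=0$. By (4) and (5), $B=\Lambda J$ and $\Gamma_Y-\Lambda=\Sigma$.

Douglas (1966) shows for bounded operators that $M_1M_1^*\le tM_2M_2^*$ for some $t$ if and only if $\operatorname{Im}M_1\subset\operatorname{Im}M_2$. Every admissible $\Theta$ therefore has range in $\operatorname{Im}\Delta\cap\operatorname{Im}\Sigma^{1/2}$. If this intersection is trivial, then $\Theta=0$.

**Part (c).** By the same result and (5), $\Theta=t\Delta\Delta^*$ is admissible for all small $t\ge0$. It suffices to show that $\Delta^*J\ne0$.

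Otherwise, (6) gives $\Pi=CJ=\Gamma B^*J$. Then $S\subset\Gamma S$, so $\Gamma S=S$ by counting dimensions. The second identity in (6) now forces $A^*\Psi=0$. This says that $\Pi X$ is uncorrelated with $h$, a contradiction. ∎

### A.4 Proof of Lemma 2

Let $(\lambda_k,\phi_k)$ be the eigenpairs of $\Gamma_\varepsilon$ with $\lambda_k>0$, in decreasing order. Each $\phi_k$ is orthogonal to $S$. The vectors $a_k=\lambda_k^{-1/2}A^*\phi_k$ are independent and Gaussian, with covariance $I_q$ and arbitrary means.

**General position.** Select $2q$ eigenfunctions with distinct eigenvalues. The coordinates of $(A,\Gamma_\varepsilon A)$ along them form a square matrix whose determinant is a polynomial in the coordinates of $A$. It is nonzero when the columns of $A$ are sums of disjoint pairs of these eigenfunctions. So it is nonzero almost surely, which gives Assumption 2(a).

By (2), in the projection of $Y_t$ on $p_t$, the coefficients of $F_t$ do not depend on $(A,\Delta)$. Given $A$, those of $h_t$ are translates of the columns of $\Delta$. These columns are independent, and each avoids any fixed finite-dimensional affine subspace almost surely. All $K+q$ coefficients are thus linearly independent, which gives Assumption 2(b).

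**Pervasiveness.** Group the $a_k$ into consecutive blocks of size $q$. The distance from one vector to the span of the others in its block is below $1/(2q)$ with probability at most $1/(2q)$. With probability at least $1/2$, all $q$ distances are at least $1/(2q)$, and the smallest singular value of the block is then at least $q^{-3/2}/2$.

By the strong law for independent indicators, there are almost surely $c_1>0$ and $n_0$ such that
$$\sum_{k\le n}a_ka_k'\ge c_1(n-n_0)I_q\quad\text{for all }n.$$
The weights $\lambda_k/(\lambda_k+\rho)$ are decreasing and at most one. Let $d_\varepsilon(\rho)$ be their sum. Summation by parts gives
$$A_2^*(\Gamma_\varepsilon+\rho)^{-1}A_2\ \ge\ \sum_k\frac{\lambda_k}{\lambda_k+\rho}a_ka_k'\ \ge\ c_1\big(d_\varepsilon(\rho)-n_0\big)I_q.\tag{8}$$
Restrict the minimum defining $\omega$ to functions of $(I-\Pi)X_t=A_2h_t+\varepsilon_t$. The Woodbury identity yields
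$$\omega(\rho)\le\operatorname{tr}\big(I_q+A_2^*(\Gamma_\varepsilon+\rho)^{-1}A_2\big)^{-1}\le\frac{q}{1+c_1(d_\varepsilon(\rho)-n_0)_+}.$$
By (3) and Weyl's inequality, $d(\rho)\le d_\varepsilon(\rho)+K+q$. Thus $\omega(\rho)d(\rho)$ is bounded.

**Range condition.** The argument for (8) shows that $x'\Delta^*(\Sigma+\rho)^{-1}\Delta x\to\infty$ as $\rho\to0$, for all $x\ne0$. If $\Delta x=\Sigma^{1/2}y$, this quantity would be at most $\|y\|^2$. ∎

### A.5 Proofs of Theorems 3 and 4

**Step 1: Sample moments.** We use the following consequence of Merlevède et al. (1997). A centered, strictly stationary sequence in a separable Hilbert space satisfies the central limit theorem if its norm has a finite moment of order $2+\delta$ and $\sum_j\alpha_j^{\delta/(2+\delta)}<\infty$, for some $\delta>0$.

Apply this with $2+\delta=\nu/2$ to finitely many centered tensor products of $X_t,Y_t,u_t$ and their lags. These take values in $H^1\otimes H^1$, which has a bounded continuous reproducing kernel and so embeds continuously in $C([a,b]^2)$. All corresponding sample moments are therefore jointly asymptotically Gaussian at rate $\sqrt T$ in the supremum norm.

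**Step 2: Pseudo-inverses.** Let $M$ have rank $k\ge1$ and smallest nonzero singular value $\sigma$. If $\|\widetilde M-M\|<\sigma/4$, then $k$ singular values of $\widetilde M$ exceed $3\sigma/4$ and all others are below $\sigma/4$. The pseudo-inverse of its rank-$k$ truncation is
$$\frac1{2\pi i}\oint z^{-1}(z-\widetilde M^*\widetilde M)^{-1}dz\ \widetilde M^*,\tag{9}$$
where a fixed contour encloses the $k$ large eigenvalues and excludes $[0,\sigma^2/16]$. This is a continuously differentiable function of $\widetilde M$ in operator norm. Its derivative is bounded in terms of $\sigma$ and $\|M\|$.

If $\widehat M-M=\mathcal O_P(T^{-1/2})$, then $\widehat M^\dagger$ equals (9) at $\widehat M$ with probability tending to one. For $M=0$, it equals zero with probability tending to one.

Applying this to $\widehat C$ shows that, with probability tending to one, $\widehat P$ and $\widehat N$ are continuously differentiable functions of $(\widehat\Gamma,\widehat C)$. In particular, $\widehat N-N=\mathcal O_P(T^{-1/2})$. Applying it to $\widehat N$ gives the same conclusion for $\widehat\Pi$ and shows that both ranks are estimated consistently. Operator and Hilbert–Schmidt norms are equivalent at bounded rank, so Lemma 1 completes the proof of Theorem 3.

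**Step 3: Theorem 4(a).** Step 2 now applies to $\widehat M_X$ as well. Let $\widehat L$ be the sample cross-moment of $Y_t$ with the stacked lags before projection. Since $\widehat\Pi=\widehat\Pi\widehat P=\widehat\Pi(\widehat C^\dagger)^*\widehat C^*$, with probability tending to one
$$\widehat B_L=\widehat L\,\widehat Q\,\widehat C^*,\tag{10}$$
where the bounded operator $\widehat Q$ is a continuously differentiable function of the sample moments.

The kernel of $LQC^*$ is $\langle L(r,\cdot),Q\,C(s,\cdot)\rangle$. Its supremum is at most a constant times $\|L\|_\infty\|Q\|\|C\|_\infty$. Hence $\widehat\beta_L$ is a continuously differentiable $C([a,b]^2)$-valued function of the sample moments. By Theorem 1, its value at the population moments is $\beta$. Step 1 and the delta method give the claim.

**Step 4: Theorem 4(b).** Let $\mathbf M$ be the $T\times T$ residual projection, which has rank $T-m$. Write
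$$Y_t=Oy_t+u_t,\qquad y_t=((\Psi^*X_t)',h_t')',\qquad O=(B\Psi,\Delta).$$
The columns of $O$ lie in $H^1$, as they are the coefficients in the projection of $Y_t$ on $y_t$. Let $\mathbf y$ have rows $y_t'$, and put $\delta_T=\|\mathbf M\mathbf y\|_{\mathcal S}^2/T$. We first show that
$$\delta_T=\mathcal O_P(m^{-\kappa}).\tag{11}$$

Fix $\eta>0$. As $\Gamma$ has infinite rank, there is a $\rho$ with $d(\rho)=\eta m$, and $\rho\le\operatorname{tr}\Gamma/(\eta m)$. The map $\Gamma\mapsto\operatorname{tr}\Gamma(\Gamma+\rho)^{-1}$ is concave. Markov's and Jensen's inequalities give, for the eigenvalues of $\widehat\Gamma$,
$$\Pr(\widehat\lambda_{m+1}>\rho)\le\Pr\big(\operatorname{tr}\widehat\Gamma(\widehat\Gamma+\rho)^{-1}\ge m/2\big)\le2\eta.$$
For every $x\in H$, we have $\|\mathbf M(\langle X_t,x\rangle)_{t\le T}\|^2\le T\widehat\lambda_{m+1}\|x\|^2$. Let $w$ attain $\omega(\rho)$. On the event $\widehat\lambda_{m+1}\le\rho$,
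$$\delta_T\le K\rho+2\rho\|w\|_{\mathcal S}^2+\frac2T\sum_{t=1}^T\|h_t-w^*X_t\|^2.$$
The right side has expectation $K\rho+2\omega(\rho)=\mathcal O(m^{-\kappa})$. This proves (11).

Now expand $\widehat\Sigma=(T-m)^{-1}\sum_{s,t}\mathbf M_{st}Y_s\otimes Y_t$ in $H^1\otimes H^1$, and condition on the process $(p_t,\varepsilon_t)$. The part quadratic in $y_t$ is $\mathcal O(\delta_T)$. Each cross term has conditional second moment $\mathcal O(\delta_T/T)$.

The part quadratic in $u_t$ differs from $T^{-1}\sum_tu_t\otimes u_t$ by $\sum_{s,t}\mathbf D_{st}u_s\otimes u_t$, where
$$\mathbf D=\frac{\mathbf M}{T-m}-\frac{I}{T},\qquad \operatorname{tr}\mathbf D=0,\qquad \|\mathbf D\|_{\mathcal S}^2=\frac{m}{T(T-m)}.$$
The zero trace lets us center the diagonal summands. Summands belonging to different unordered pairs $\{s,t\}$ are then orthogonal. The conditional second moment is therefore at most $2\|\mathbf D\|_{\mathcal S}^2E\|u_t\|_{H^1}^4$. Altogether,
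$$\widehat\Gamma_Y-\widehat\Sigma=\frac1T\sum_{t=1}^T(Y_t\otimes Y_t-u_t\otimes u_t)+\mathcal O_P\Big(m^{-\kappa}+\frac{m^{-\kappa/2}}{\sqrt T}+\frac{\sqrt m}{T}\Big).\tag{12}$$

The estimator $\widehat B_R$ has the form (10) with $\widehat L=\widehat\Gamma_Y-\widehat\Sigma$, and its population value is $B$ by (4). The rate follows from (12). For $\kappa>1/2$ and $m=\lfloor T/\log T\rfloor$, the remainder in (12) is $o_P(T^{-1/2})$, and the delta method gives the Gaussian limit.

**Step 5: Theorem 4(c).** We follow Politis and Romano (1994). Let $G$ be the distribution function of the supremum norm of the limit. For a nonzero centered Gaussian element of a separable Banach space, $G$ is continuous and strictly increasing on $[0,\infty)$.

The average over $i$ of $1\{\sqrt n\|\widehat\beta_{n,i}-\beta\|_\infty\le x\}$ has expectation tending to $G(x)$, by stationarity. Its variance is $\mathcal O(n/T+T^{-1}\sum_j\alpha_j)=o(1)$, by the mixing inequality for bounded variables. Replacing $\beta$ by $\widehat\beta$ changes each statistic by at most $\sqrt n\|\widehat\beta-\beta\|_\infty=o_P(1)$. Hence $\widehat c\to G^{-1}(1-\alpha)$ in probability, and coverage follows. ∎

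### A.6 Proof of Theorem 5

**Part (a).** Gaussian fourth moments are bounded over the class, so the sample moments are uniformly root-$T$ consistent. The constants in Steps 2 and 4 of Appendix A.5, and in the kernel bound of Step 3, depend only on the bounds that define the class. The claim follows from (12).

**Two families of models.** Let $e_1,e_2,\dots$ be the cosine basis, so that $\|e_j\|_{H^1}=\mathcal O(j)$. Let $z_2,z_3,\dots$ be independent standard normal variables, and put
$$X=fe_1+W,\qquad W=\tfrac14z_2e_2+\tfrac19z_3e_3+\widetilde W,\qquad g=(z_2+z_3)/\sqrt2.$$
The curve $\widetilde W$ lies in the closed span of $e_4,e_5,\dots$. Both $\widetilde W$ and a standard normal variable $\zeta$ will be linear in $(z_j)_{j\ge4}$.

Let $v_0,v_1,v_2$ be further independent standard normal variables. For $\delta\in[0,1]$ and $\theta=\delta^2/(1+\delta^2)$, define
$$\begin{aligned}
\mathsf H_1:&\quad f=g+\delta\zeta+v_0,&& Y=(f+v_1)e_1+(g+\delta\zeta+v_2)e_2,\\
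\mathsf H_0:&\quad f=g+\sqrt{1+\delta^2}\,v_0,&& Y=(f+v_1)e_1+\big(\theta f+(1-\theta)g+\sqrt{1+\theta}\,v_2\big)e_2.
\end{aligned}$$
The confounder is $h=(g+\delta\zeta)/\sqrt{1+\delta^2}$ under $\mathsf H_1$ and $h=g$ under $\mathsf H_0$. With $\Psi=e_1$, $A=E[hX]$ and $\varepsilon=W-E[hW]h$, both models satisfy Assumptions 1 and 6(a). Their slopes, $e_1\otimes e_1$ and $(e_1+\theta e_2)\otimes e_1$, are at distance $\theta\ge\delta^2/2$.

Projecting $\delta\zeta$ on $\delta\zeta+v_0$ gives coefficient $\theta$ and residual variance $\theta$. So $(z_2,z_3,f,Y)$ has the same law under both hypotheses.

At $\delta=0$, we have $Ce_1=2e_1+a_0$ and $Ce_2=e_1+a_0$, where $a_0=(e_2/4+e_3/9)/\sqrt2$. As $a_0$ is not an eigenfunction of $\operatorname{Var}(W)$, the ranks of $C$ and $N$ are two and one. Their nonzero singular values do not depend on $\widetilde W$. By continuity and Lemma 1, Assumption 2 and the singular value bounds hold for all small $\delta$, uniformly over $\widetilde W$ with bounded second moment. The norm bounds hold whenever $E\|\widetilde W\|_{H^1}^2$ is bounded.

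It remains to choose $\widetilde W$ and $\zeta$ so that Assumption 6(b) holds and the hypotheses cannot be told apart. Below, $c_2$ denotes a constant independent of $T$. Since $g$ is a fixed bounded linear functional of $X$,
$$\omega(\rho)\le c_2\rho\ \text{ under }\mathsf H_0,\qquad \omega(\rho)\le\delta^2+c_2\rho\ \text{ under }\mathsf H_1.\tag{13}$$
We also have $\omega\le1$ and $\rho\le\operatorname{tr}\Gamma/d(\rho)$. This verifies the inequality in Assumption 6(b) under $\mathsf H_0$.

**Part (b), the rate $T^{-\kappa}$.** We hide the signal behind an unknown covariance, an idea used for explained variances by Verzelen and Gassiat (2018) and Kong and Valiant (2018). Let $\delta^2=T^{-\kappa}$, $\zeta=z_4$ and $\bar z=(z_5,\dots,z_{T+4})'$. For $w$ in the unit ball of $\mathbb R^T$ and $\tau\in(0,1]$, put
$$\widetilde W=\gamma\Big((w'\bar z+\tau\zeta)e_4+\sum_{j=5}^{T+4}z_je_j\Big)+\sum_{j>T+4}\gamma_jz_je_j.$$
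The positive numbers $\gamma,\gamma_j$ are small enough that $E\|\widetilde W\|_{H^1}^2\le1$.

Draw $w$ uniformly from the ball. The $T\times T$ matrix $\bar{\mathbf z}$ of sampled vectors $\bar z$ is almost surely invertible. Given all variables except $w$, the vector $\bar{\mathbf z}w$ therefore has a density. Translation is continuous in $L^1$, so by dominated convergence each mixture law of the sample converges in total variation, as $\tau\to0$, to its version with $\tau=0$. These two limits coincide. Choose $\tau>0$ so that the mixtures are at distance at most $1/2$. This choice does not depend on the $\gamma_j$.

Under $\mathsf H_1$, the confounder is now a linear functional of $X$ whose squared norm is at most some $L_T<\infty$, uniformly in $w$ and the $\gamma_j$. Hence $\omega(\rho)\le L_T\rho$. Shrink the $\gamma_j$ until $s_T=\sum_j\gamma_j^2\le1/L_T$, and note that $d(\rho)\le T+4+s_T/\rho$. There are two cases.

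- If $s_T/\rho\le T$, then $d(\rho)\le6T$, and (13) gives $\omega(\rho)\le c_2d(\rho)^{-\kappa}$.
- If $s_T/\rho>T$, then $d(\rho)\le6s_T/\rho$, and so $\omega(\rho)\le\min\{1,6/d(\rho)\}\le6d(\rho)^{-\kappa}$.

All these models thus belong to $\mathcal P(\kappa,c)$ for large $T$. Le Cam's two-point argument, applied to the mixtures, shows that every estimator has error at least $\theta/2\ge T^{-\kappa}/4$ with probability at least $1/4$ under one of them.

**Part (b), the rate $T^{-1/2}$.** Take $\delta=0$ and $\widetilde W=\sum_{j\ge4}j^{-2}z_je_j$. Compare the slopes $e_1\otimes e_1$ and $(1+T^{-1/2})e_1\otimes e_1$. Both models lie in the class, and the Kullback–Leibler divergence between the sample laws equals one. The two-point argument applies again.

**Part (c).** Keep $\widetilde W=\sum_{j\ge4}j^{-2}z_je_j$. Let
$$n=\lceil T^{2/(1+2\kappa)}\rceil,\qquad \delta^2=n^{-\kappa},\qquad \zeta=n^{-1/2}\sum_{j=n+1}^{2n}\sigma_jz_j,\quad \sigma_j\in\{-1,1\}.$$
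For $\rho\le1$, we have $d(\rho)\le c_2\rho^{-1/4}$. Recovering either $g$ alone or both $g$ and $\zeta$ gives, under $\mathsf H_1$,
$$\omega(\rho)\le c_2\rho+\delta^2\min\{1,(2n)^4\rho\}\le(c_2+2)\rho^{\kappa/4}.$$
For $\rho>1$, both $d$ and $\omega$ are bounded. So Assumption 6(b) holds uniformly.

Under $\mathsf H_0$, the blocks $(z_j)_{j\ge4}$ and $(z_2,z_3,f,Y)$ are independent. Under $\mathsf H_1$, they have the same marginal laws and are linked only through $\zeta$ and the standardized version $\xi$ of $f+\langle Y,e_2\rangle-2g$. The correlation $\varrho$ of these two variables satisfies $\varrho^2\le2\delta^2$.

By Mehler's formula, the likelihood ratio for one observation is $\ell_\sigma=\sum_{k\ge0}\varrho^k\mathrm{He}_k(\zeta)\mathrm{He}_k(\xi)$, with normalized Hermite polynomials. Thus
$$E_0[\ell_\sigma\ell_{\tilde\sigma}]=(1-\varrho^2\sigma'\tilde\sigma/n)^{-1}.$$
Draw the signs uniformly. For large $T$, the mixture likelihood ratio of the sample has second moment
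$$E(1-\varrho^2\sigma'\tilde\sigma/n)^{-T}\le E\exp\big(4T\delta^2|\sigma'\tilde\sigma|/n\big)\le2\exp(8T^2\delta^4/n)\le2e^8.$$
By the Cauchy–Schwarz inequality, the two error probabilities of any test have a sum bounded away from zero. The slopes differ by $\theta$, which is of order $T^{-2\kappa/(1+2\kappa)}$. This proves (c). ∎
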